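# ORACLE-POLYNOMIAL MOMENT MATCHING USING A DETERMINANT ARGUMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the theorem of Mehrotra and Papp that a positive cubature formula matching $N$ prescribed moments to precision $\varepsilon$ can be computed in oracle-polynomial time. As in the original proof, the column generation oracle is used as a separation oracle for the dual feasible set, and this set is assumed to be full-dimensional. The method is a streamlined form of the Yamnitsky–Levin iteration. It maintains $N$ vectors with a fixed sum and increases their determinant until the weights attached to them form the required formula. The argument uses neither the ellipsoid method nor duality, solves no linear program, and needs no analysis of accumulated rounding errors. At most $N$ nodes are returned after $O(N^3\log(N\kappa\|m\|_1/\varepsilon))$ oracle calls, where $m$ is the moment vector and $1/\kappa$ measures the inradius of the dual feasible set. Examples show that neither assumption can simply be dropped for methods that obtain their nodes from the oracle.

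## 1. Introduction

To solve a stochastic program

$$\min_{x\in\mathcal X}\int_\Xi f(x,\xi)\,\mu(d\xi) \tag{1}$$

numerically, one replaces the probability measure $\mu$ on $\Xi\subseteq\mathbb R^n$ by finitely many weighted scenarios. In *moment matching*, these are chosen to reproduce the integrals of $N$ given polynomials. Let $u_\xi\in\mathbb R^N$ list the values of the polynomials at $\xi$. The requirement is

$$\sum_{k=1}^K w_k u_{\xi_k}\approx m\stackrel{\rm def}{=}\int_\Xi u_\xi\,\mu(d\xi). \tag{2}$$

The vector $m$ is part of the input. Throughout, $\|\cdot\|$ is the $L_1$ norm, $e_i$ is the $i$th unit vector, and $\delta_\xi$ is the unit mass at $\xi$.

**Definition 1** (formula)**.** *A (positive, interior)* formula *is a measure $\nu=\sum_{k=1}^K w_k\delta_{\xi_k}$ with nodes $\xi_k\in\Xi$ and weights $w_k>0$; the case $K=0$ is allowed. We write $u(\nu)=\sum_k w_ku_{\xi_k}$ and call $\|u(\nu)-m\|$ the* error *of $\nu$.*

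Mehrotra and Papp [10] construct formulas by column generation. For a list of candidate nodes, their auxiliary linear program is

$$\min_{w\ge0,\ \alpha\in\mathbb R^N}\Big\{\|\alpha\|\ \Big|\ \sum_k w_ku_{\xi_k}+\alpha=m\Big\}. \tag{3}$$

If every point of $\Xi$ is a candidate, the dual problem is to maximize $m^{\rm T}p$ over

$$P=\{p\in\mathbb R^N\mid u_\xi^{\rm T}p\le0\ \ \forall\,\xi\in\Xi,\ \ \|p\|_\infty\le1\}. \tag{4}$$

New candidates are points with negative reduced cost $-u_\xi^{\rm T}p$.

**Definition 2** (oracle)**.** *A* column generation oracle *receives a vector $p$ with $m^{\rm T}p>0$ and returns a point $\xi\in\Xi$, together with its column $u_\xi$, such that $u_\xi^{\rm T}p>0$.*

Such a point exists because a function with a positive integral is positive somewhere. The main result of Mehrotra and Papp [10, Theorem 11] is that an oracle suffices to reach error $\varepsilon$ in time polynomial in $N$ and $\log(1/\varepsilon)$.

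We take the hypotheses from their proof, which is more explicit than their statement. First, that proof uses the oracle as a strong separation oracle for $P$, and hence as an oracle in the sense of Definition 2. Second, it treats $P$ as a convex body in the sense of [7], so $P$ must have an interior point. Equivalently, there are $\kappa\ge1$ and $\ell\in\mathbb R^N$ with

$$\|\ell\|_\infty\le\kappa\qquad\text{and}\qquad \|u_\xi\|\le \ell^{\rm T}u_\xi\quad\text{for all }\xi\in\Xi. \tag{5}$$

Indeed, if $P$ contains the $L_\infty$ ball of radius $\rho$ about $p$, then (5) holds with $\ell=-p/\rho$ and $\kappa=1/\rho$. Conversely, (5) places the ball of radius $1/(1+\kappa)$ about $-\ell/(1+\kappa)$ inside $P$.

The dependence on the size of the data, through $\log\kappa$ and $m$, is suppressed in [10] and displayed here. For any set of monomials on the unit cube, for instance, $\kappa=1$ and $\|m\|\le N$.

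The contribution of this paper is a short, self-contained proof of the theorem under these hypotheses, for an arbitrary set of moments. It includes the bound of $N$ nodes and the bound on the lengths of the numbers. The only outside result needed is that rational systems of linear equations can be solved in polynomial time [6].

Section 2 reviews earlier methods and identifies what we borrow from them. The algorithm and the complete proof are in Section 3. Section 4 examines the hypotheses through examples.

## 2. Methods for computing weights from an oracle

### 2.1. Past work on positive formulas

Exact positive formulas with at most $N$ nodes go back to Tchakaloff [12]. Constructions based on random sampling are studied in [2, 8]. In the oracle setting the nodes may be chosen adversarially, and the known approaches come from convex optimization.

2.1.1. *The ellipsoid method.* The proof in [10] applies the weak optimization theorem of Grötschel, Lovász and Schrijver [7, Corollary 4.2.7] to $P$. Duality is then used to argue that the generated nodes support a good formula, whose weights are found by linear programming. Most of the work is contained in the finite-precision ellipsoid method and the linear programming algorithm.

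2.1.2. *Dual certificates.* Multipliers can also be extracted from a cutting plane method itself, as shown by Burrell and Todd [3] and by Nemirovski, Onn and Rothblum [11]. Dadush, Végh and Zambelli [5] give a general extraction scheme, which also covers rescaling algorithms such as [4]. A proof along these lines needs both a convergence analysis and an extraction procedure.

### 2.2. The method of simplices

The closest earlier work is the algorithm of Yamnitsky and Levin [13], especially in the algebraic form given by Levin [9] for homogeneous inequalities. Levin maintains nonnegative combinations of the constraints with a fixed sum and uses their determinant as a lower bound on the size of the multipliers. He also observes that the constraints may come from an oracle. This mechanism, the choice of query, and the choice of the vector to be modified all come from [9, 13]. We make three changes, each of which removes a piece of the argument.

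2.2.1. *The update.* In exact arithmetic the method of simplices can require exponential storage. Bartels [1] showed this and supplied a rounding procedure. Levin rounds the multiplier matrix and adds a second type of step for long simplices, obtaining a sharper bound on the digits than ours. We round only $N-1$ scale factors, on a grid depending only on $N$, and let the last vector be the remainder of the sum. All invariants then hold exactly, and the lengths of the numbers can be read off the update.

2.2.2. *The step length.* In [9] the step is normalized by an extreme coordinate of the new constraint. We normalize by the sum of the other coordinates, which is always positive. There is no exceptional sign case, and the gain follows from a product of two linear terms.

2.2.3. *The starting point.* We begin with $N$ vectors within $\varepsilon/2$ of $m$. The multipliers then give the cubature weights after one division, with no reduction to a homogeneous system.

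## 3. A determinant approach for moment matching

The only estimate needed for a single iteration is the following.

**Lemma 3.** *Let $N\ge2$, $\sigma=1/(4N^2)$, and let $\beta\in\mathbb R^N$ satisfy $\sum_i\beta_i>0$. Choose $j$ with $\beta_j$ minimal, and put $t=\sigma/\sum_{i\ne j}\beta_i$. Let $x_j=0$, and for $i\ne j$ let $x_i$ be $1+t\beta_i$ rounded down to a multiple of $\sigma/(2N)$. Then $t>0$,*

$$0\le x_i\le1+t\beta_i<2\quad\text{for all }i,\qquad\text{and}\qquad\prod_{i\ne j}x_i\ge1+\sigma/4 .$$

*Proof.* Removing the smallest term from a positive sum leaves a positive sum, so $t>0$. From $\sigma+t\beta_j=t\sum_i\beta_i>0$ we get $t\beta_i>-\sigma$ for all $i$. Since $\sum_{i\ne j}t\beta_i=\sigma$, it follows that $t\beta_i\le(N-1)\sigma<1$. As $1-\sigma$ is a multiple of $\sigma/(2N)=1/(8N^3)$, we also have $x_i\ge1-\sigma$ for $i\neq j$.

Consider now the indices $i\ne j$. Let $q\le(N-1)\sigma$ be the sum of $1-x_i$ over those with $x_i<1$. Rounding loses at most $\sigma/2$ in total, so the sum of $x_i-1$ over the others is at least $q+\sigma/2$. The two groups have products at least $1-q$ and $1+q+\sigma/2$, respectively. Hence

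$$\prod_{i\ne j}x_i\ \ge\ 1+\frac\sigma2-q\Big(q+\frac\sigma2\Big)\ \ge\ 1+\frac\sigma2-N^2\sigma^2\ =\ 1+\frac\sigma4.\qquad\square$$

If $\varepsilon\ge\|m\|$, the empty formula is accurate enough, so let $0<\varepsilon<\|m\|$. Order the moments so that $|m_1|$ is largest.

The algorithm works with triples $z=(b,\nu,\theta)$ consisting of a vector, a formula and a nonnegative number. Call such a triple *admissible* if

$$\|b+u(\nu)-\theta m\|\le\theta\varepsilon/2. \tag{6}$$

The triples $(-u_\xi,\delta_\xi,0)$ are admissible, as are the triples $(b,0,1)$ with $\|b-m\|\le\varepsilon/2$. By the triangle inequality, nonnegative combinations of admissible triples are admissible. Algorithm 1 maintains $N$ triples $z_i=(b_i,\nu_i,\theta_i)$.

**Algorithm 1:** Moment matching by determinant growth

```
   parameter: 0 < ε < ‖m‖;  put η = ε/(2N)
 1 z_1 ← (m − η(e_2 + ... + e_N), 0, 1)
 2 z_i ← (m + η e_i, 0, 1) for i = 2, ..., N
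 3 while Σ_i θ_i < 2N do
 4     solve b_i^T p = 1 (i = 1, ..., N) for p
 5     obtain ξ with u_ξ^T p > 0                        /* oracle */
 6     solve u_ξ = Σ_i β_i b_i for β;  take j, t, x from Lemma 3
 7     z_j ← t(−u_ξ, δ_ξ, 0) + Σ_i (1 + tβ_i − x_i) z_i
 8     z_i ← x_i z_i for every i ≠ j
 9 end while
10 return (Σ_i ν_i) / (Σ_i θ_i − N)
```

**Theorem 4** (cf. [10, Theorem 11])**.** *Assume (5), let $0<\varepsilon<\|m\|$, and let an oracle as in Definition 2 be given. Then a formula with at most $N$ nodes and error at most $\varepsilon$ can be found, without knowledge of $\ell$ or $\kappa$, using at most*

$$1+17N^3\ln\big(10N\kappa\|m\|/\varepsilon\big) \tag{7}$$

*oracle calls. The number of arithmetic operations and comparisons is polynomial in (7).*

*If $m$, $\varepsilon$ and the returned columns are rational, then the queries have length polynomial in $N$, $\log\kappa$ and the encoding lengths of $m$ and $\varepsilon$. The number of bit operations is polynomial in these quantities and the length of the longest oracle answer.*

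*Proof.* If $N=1$, query $p=m$ and give the returned node the weight $m/u_\xi$. For $N\ge2$ run Algorithm 1, and let $B$ be the matrix with columns $b_1,\dots,b_N$.

*Invariants.* We claim that after $T$ iterations all the triples are admissible, and

$$\sum_i b_i=Nm,\qquad |\det B|\ge(1+\sigma/4)^T\eta^N. \tag{8}$$

For $T=0$, admissibility and the sum are clear. Column operations turn $B$ into $(Nm,\eta e_2,\dots,\eta e_N)$, so $|\det B|=N|m_1|\eta^{N-1}\ge\|m\|\eta^{N-1}\ge\eta^N$.

Suppose the claim holds at the start of an iteration. Then $B$ is invertible. Adding the equations of line 4 gives $m^{\rm T}p=1$, so the query is valid. Moreover $\sum_i\beta_i=u_\xi^{\rm T}p>0$, so Lemma 3 applies. All coefficients in lines 7 and 8 are therefore nonnegative, and admissibility is preserved. Since $u_\xi=\sum_i\beta_ib_i$ and $x_j=0$, the new vectors are

$$b_i'=x_ib_i\quad(i\ne j),\qquad b_j'=b_j+\sum_{i\ne j}(1-x_i)b_i. \tag{9}$$

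Their sum is unchanged, and the determinant is multiplied by $\prod_{i\ne j}x_i\ge1+\sigma/4$. This proves the claim.

*Accuracy.* Put $\nu=\sum_i\nu_i$ and $\theta=\sum_i\theta_i$. The triple $\sum_iz_i=(Nm,\nu,\theta)$ is admissible, that is,

$$\|u(\nu)-(\theta-N)m\|\le\theta\varepsilon/2. \tag{10}$$

Once $\theta\ge2N$, we have $\theta/2\le\theta-N$, so $\nu/(\theta-N)$ has error at most $\varepsilon$.

*Termination.* While $\theta<2N$, inequality (10) and $\varepsilon<\|m\|$ give $\|u(\nu)\|\le2N\|m\|$. By (6) and (5),

$$\sum_i\|b_i\|\ \le\ \sum_i\|u(\nu_i)\|+\theta\big(\|m\|+\varepsilon/2\big)\ \le\ \ell^{\rm T}u(\nu)+3N\|m\|\ \le\ 5N\kappa\|m\|.$$

The arithmetic–geometric mean inequality yields $|\det B|\le\prod_i\|b_i\|\le(5\kappa\|m\|)^N$. Compare this with (8), using $\ln(1+\sigma/4)\ge1/(17N^2)$. If $\theta<2N$ after $T$ iterations, then $T\le17N^3\ln(5\kappa\|m\|/\eta)$, which proves (7).

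*Number of nodes.* We finish with the classical Carathéodory elimination. While the formula has more than $N$ nodes, find a dependence $\sum_kg_ku_{\xi_k}=0$ with some $g_k>0$. Let $h$ minimize $w_k/g_k$ among the indices with $g_k>0$, and replace each $w_k$ by $w_k-w_hg_k/g_h$. The weights stay nonnegative, the moments are unchanged, and at least one node can be discarded.

*Running time.* Each iteration or elimination solves at most two linear systems and updates the weights. Each rounding in Lemma 3 takes $O(\log N)$ comparisons by bisection on $[0,2]$. This gives the operation count.

For rational data, (9) multiplies $B$ by a matrix whose entries are multiples of $1/(8N^3)$ in $[-2,2]$. Thus $B$ and $p$ have polynomial length whatever the oracle answers. The numbers $\beta_i$, $t$ and $g_k$ are computed from $B$ and the returned columns alone, so they have polynomial length as well. Finally, the weights and the $\theta_i$ arise from polynomially many affine maps with coefficients of polynomial length, and the single division in line 10. Clearing denominators in each map shows that their lengths are also polynomial. □

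## 4. Examples

We first evaluate $\kappa$ in common situations, and then explain why the hypotheses of [10, Theorem 11] have to be read as in its proof. The negative examples concern deterministic methods whose nodes all come from the oracle. These include Algorithm 1 and the ellipsoid procedure of [10].

### 4.1. Common domains and moment sets

Condition (5) holds in each of the following cases.

1. If the constant $1$ is among the polynomials and $\Xi$ is bounded, take $\ell^{\rm T}u_\xi$ to be the constant $\kappa=\sup_\Xi\|u_\xi\|$.
2. If $\Xi\subseteq\mathbb R^n_+$ and the polynomials are arbitrary monomials, take $\ell=(1,\dots,1)$ and $\kappa=1$. This covers lognormal distributions. On $[0,1]^n$, the bound (7) becomes $O(N^3\log(N/\varepsilon))$ for $\varepsilon\le1/2$.
3. If $\Xi$ is arbitrary and all monomials up to an even degree $d\geq2$ are matched, each of them is bounded in absolute value by $1+\|\xi\|_d^d$, which lies in their span. Hence $\kappa=N$ works. This covers normal distributions.

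### 4.2. Oracles restricted to optimal dual solutions

The statement in [10] mentions only queries arising from an optimal solution of (3). Our queries have this form if the polynomial basis, which is arbitrary in [10], may change between calls. In the basis $B^{-1}u_\xi$ the moment vector is $(1,\dots,1)/N$. With an empty candidate list, the unique dual optimum of (3) is then $(1,\dots,1)$, which represents exactly the polynomial queried in line 5.

If the basis and norm are fixed, such restricted queries do not suffice. Let $\mu$ be uniform on $[-1,1]$ and $u_\xi=(1,\xi)$, so that $m=(1,0)$. For the empty list the oracle may return $3/4$. For a list in $(1/2,1)$ with smallest element $a$, the unique optimal dual polynomial is $a-\xi$, and the oracle may return $(a+1/2)/2$. All returned nodes then exceed $1/2$. A formula on them with total weight $W$ has error at least $|W-1|+W/2\ge1/2$.

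### 4.3. A dual feasible set without interior

Let $\mu$ be standard normal on $\mathbb R^2$ and $u_{(x,y)}=(1,x,y)$. Then $m=(1,0,0)$ and $P$ is a segment. Given a rational query with $p_1>0$, the oracle may return a rational point with

$$p_2x+p_3y=0,\qquad y+x/\sqrt2\ge1 .$$

Such a point exists because the equation has a nonzero rational solution, at which $y+x/\sqrt2\ne0$, and this solution can be rescaled. A formula on these nodes with total weight $W$ has error at least $|W-1|+W\ge1$. Thus without (5) no number of rational queries need suffice.

Any finite number of these answers lie in a square centered at the origin. The uniform distribution on that square has the same $m$ and satisfies (5). So even when $P$ is full-dimensional, the number of calls cannot be bounded in terms of $N$, $m$ and $\varepsilon$ alone, and a parameter such as $\kappa$ must appear.

## 5. Conclusion

With a separation oracle and a full-dimensional dual feasible set, oracle-polynomial moment matching follows from two facts about one determinant. It grows by a fixed factor at each call, and it stays bounded until the accumulated weights give an accurate formula. The proof never uses that the components of $u_\xi$ are polynomials, so it applies to any integrable functions satisfying (5).

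The simplification concerns the proof, and we make no claim about practical speed. As with other versions of the method of simplices, the bound on the number of calls is larger than that of the ellipsoid method by a factor of order $N$.

## References

1. S. G. Bartels, *The complexity of Yamnitsky and Levin's simplices algorithm*, Tech. Report 478-1995, Technische Universität Berlin, 1995.
2. F. Bělík, A. Narayan, and J. Turnage, *Constructive Tchakaloff results and well-conditioned quadrature through randomized least squares*, arXiv:2609.09506, 2026.
3. B. P. Burrell and M. J. Todd, *The ellipsoid method generates dual variables*, Mathematics of Operations Research **10** (1985), 688–700.
4. D. Dadush, L. A. Végh, and G. Zambelli, *Rescaling algorithms for linear conic feasibility*, arXiv:1611.06427, 2016.
5. D. Dadush, L. A. Végh, and G. Zambelli, *On finding exact solutions of linear programs in the oracle model*, arXiv:2606.11820, 2026; preliminary version in SODA 2022.
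6. J. Edmonds, *Systems of distinct representatives and linear algebra*, Journal of Research of the National Bureau of Standards **71B** (1967), 241–245.
7. M. Grötschel, L. Lovász, and A. Schrijver, *Geometric algorithms and combinatorial optimization*, Springer, 1988.
8. S. Hayakawa, *Monte Carlo cubature construction*, arXiv:2001.00843, 2020.
9. L. A. Levin, *Climbing LP algorithms*, arXiv:2101.00101, 2021.
10. S. Mehrotra and D. Papp, *Generating moment matching scenarios using optimization techniques*, SIAM Journal on Optimization **23** (2013), 963–999. Numbering refers to the version of January 29, 2013.
11. A. Nemirovski, S. Onn, and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Mathematics of Operations Research **35** (2010), 52–78.
12. V. Tchakaloff, *Formules de cubatures mécaniques à coefficients non négatifs*, Bulletin des Sciences Mathématiques **81** (1957), 123–134.
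13. B. Yamnitsky and L. A. Levin, *An old linear programming algorithm runs in polynomial time*, 23rd Annual Symposium on Foundations of Computer Science, IEEE, 1982, pp. 327–328.
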